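# Belief propagation, weighted majorities and Gaussian domination for the Ising model on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric two-state broadcast process on a finite tree, observed through symmetric noisy channels. Its labels can be estimated optimally by belief propagation, or linearly by a weighted majority. We prove that the error covariance matrix of belief propagation is at most that of the best linear estimator *entry by entry*, for every tree and all edge parameters in $[0,1)$. A similar bound holds for every higher moment of the posterior covariance. For bit-flip noise, this says that belief propagation is on average no more sensitive than the weighted majority to any single input.

On $d$-ary and Poisson($d$) trees with edge parameter $\theta<1$ and $d\theta^2>1$, it follows that the expected correlations left after conditioning on the tail decay at least as fast as those of the subcritical process with parameter $1/(d\theta)$. On every locally finite tree with edge parameters bounded away from one, we deduce that limits of weighted majorities generate the tail $\sigma$-field, and that a fixed, known amount of leaf noise does not affect the limiting accuracy.

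## 1. Introduction

### 1.1. Two estimators on a tree

In the broadcast process, a random sign is placed at the root of a tree and copied along each edge with an independent chance of error. On the $d$-ary tree with edge correlation $\theta$, distant labels carry information about the root exactly when $d\theta^2>1$ [10, 5]. Evans, Kenyon, Peres and Schulman [7] found the threshold for general trees, and Pemantle and Peres [14] settled the critical case. Janson and Mossel [9] studied the threshold when the observed labels are noisy.

Two estimators run through this literature. The optimal one is the posterior mean, computed by the nonlinear recursion known as belief propagation (BP). The best linear one is a weighted majority, whose weights are given by the current in an electrical network [7].

Mossel, Neeman and Sly [13] use both in their algorithm for the sparse block model: they take weighted majorities near the leaves and then run BP. (The recent robust algorithm of [8] is analyzed through a similar two-stage estimator.) The weighted majority supplies a first bound on the accuracy. Most of their proof then goes into showing that BP is insensitive to its inputs, and this step requires $d\theta^2$ to be large. They conclude that leaf noise does not change the limiting accuracy, and they conjecture the same for all parameters and for general trees.

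Abbe, Cornacchia, Gu and Polyanskiy [1] enlarged the range of parameters. Yu and Polyanskiy [16] removed the restriction for regular, Galton–Watson and certain periodic trees, using a contraction that does not provide a rate.

BP is by definition at least as accurate as the weighted majority. We ask whether it is also *less sensitive*. Optimality does not answer this. It says that the difference of the two error covariance matrices is positive semidefinite, whereas the sensitivities are the off-diagonal entries. We have not found the question in the literature.

### 1.2. Our results: Gaussian domination

The answer is yes, with no loss in the constant. Informally, our main result is the following.

**Theorem 1.1.** *For the broadcast process on any finite tree, with edge parameters in $[0,1)$ and symmetric observations, the errors of BP at any two vertices have covariance at most that of the errors of the best linear estimator.*

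The upper bound is the conditional covariance of a Gaussian vector with the same second moments, which explains the name. It can be computed exactly by the series and parallel laws.

The closest earlier inequality we know says that external fields can only decrease a covariance. This is due to Berger, Kenyon, Mossel and Peres [4] on trees and to Ding, Song and Sun [6] in general. It holds for every outcome of the observations, but it gains nothing from them. On the $d$-ary tree it gives $\theta^n$ at distance $n$, while Theorem 1.1 gives $\theta^n(d\theta^2)^{-n}$ in expectation. Our rate is correct up to a factor $1-O((d\theta^2-1)^2)$ per step. Allen and O'Donnell [2] studied expected conditional covariances on trees for a different purpose, and we use a version of their product formula.

We also bound all higher moments. The second moment gives an explicit exponential rate for the robust reconstruction theorem on regular trees, everywhere above the threshold. A strict form of the inequality applies to arbitrary trees with edge parameters bounded away from one. There it identifies the tail $\sigma$-field and proves the conjecture of [13] for general trees.

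## 2. Definitions and main results

### 2.1. The broadcast process and its observations

**Definition 2.1 (Broadcast process).** Let $T$ be a tree with root $\rho$ and edge parameters $\theta_e\in[0,1)$. The label $\sigma_\rho$ is a uniform sign. Independently for each edge $e$, its endpoints have equal labels with probability $(1+\theta_e)/2$.

The law of $\sigma$ does not depend on the choice of root. We write $L_k$ for the $k$th level and $T_v$ for the subtree below $v$. The parameter of the edge above $v$ is $\theta_v$, and $\Theta_v$ is the product of the parameters on the path from $\rho$ to $v$.

**Definition 2.2 (Symmetric observations).** Let $\tau=(\tau_v)_{v\in T}$ be independent given $\sigma$, with the law of $\tau_v$ depending only on $\sigma_v$. The *magnetization* of $\tau_v$ is $x_v=\mathbb E[\sigma_v\mid\tau_v]$, and its *strength* is $\mathbb E x_v^2$. The observations are *symmetric* if each $x_v$ has the same law as $-x_v$.

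A vertex may be unobserved or observed exactly. If $\tau_v$ is $\sigma_v$ flipped with probability $\delta$, then $x_v=(1-2\delta)\tau_v$. All parameters are known to the estimator.

**Definition 2.3 (Linear error covariance).** For finite $T$, let $\hat\sigma_u$ be the orthogonal projection of $\sigma_u$ onto the span of $(x_v)_{v\in T}$, and set
$$K(u,v)=\mathbb E[(\sigma_u-\hat\sigma_u)(\sigma_v-\hat\sigma_v)].$$
For $q\ge1$, let $K_q(u,v)$ be the same quantity after $\theta_e$ is replaced by $\theta_e^q$ on the path between $u$ and $v$.

### 2.2. The inequality

**Theorem 2.4 (Gaussian domination).** *On a finite tree with symmetric observations, $\operatorname{Cov}(\sigma_u,\sigma_v\mid\tau)\ge0$ for all $u,v$. For every real $q\ge1$,*
$$\mathbb E\big[\operatorname{Cov}(\sigma_u,\sigma_v\mid\tau)^q\big]\le K_q(u,v).$$

The case $q=1$ is Theorem 1.1. To express it in terms of sensitivity, write $\hat\sigma_\rho=\sum_v w_vx_v$, and view BP as the function
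$$X(x)=\frac{\mathbb E[\sigma_\rho\prod_v(1+x_v\sigma_v)]}{\mathbb E[\prod_v(1+x_v\sigma_v)]}$$
of a deterministic vector $x$.

**Corollary 2.5 (Sensitivity).** *Suppose that each observed label $\sigma_v$ is flipped with some probability $\delta_v\in(0,1/2)$. Then for every observed $v$,*
$$\mathbb E\Big|\frac{\partial X}{\partial x_v}\Big|\le w_v .$$

For $0<a<1$ and $S\ge0$, let $\zeta(a,S)$ be the solution in $(0,1)$ of
$$a(\zeta+\zeta^{-1})=1+a^2+(1-a^2)S. \tag{2.1}$$
When $T$ is a path, the theorem bounds the speed at which the optimal filter forgets its initial condition, a problem studied for example in [3].

**Corollary 2.6 (Filtering).** *Let $\sigma_0,\dots,\sigma_n$ be the process on a path with parameter $\theta\in(0,1)$. Observe $\sigma_1,\dots,\sigma_n$ symmetrically with strength $s<1$, and let $F^\pm=\mathbb E[\sigma_n\mid\tau,\sigma_0=\pm1]$. Then*
$$\mathbb E|F^+-F^-|\le\frac{2}{1-\theta^2}\,\zeta\Big(\theta,\frac{s}{1-s}\Big)^n.$$

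The rate here is exactly that of the steady-state Kalman filter with inputs $x_1,x_2,\dots$.

### 2.3. Regular and Poisson trees

On an infinite tree, let $\mathcal T=\bigcap_k\sigma(\sigma_v:|v|\ge k)$ be the tail $\sigma$-field. If the tree is random, all conditional covariances are also conditioned on the tree.

**Theorem 2.7 (Correlations given the tail).** *Let $T$ be the $d$-ary tree or the Galton–Watson tree with $\operatorname{Pois}(d)$ offspring. Suppose that every edge has parameter $\theta<1$ and that $d\theta^2>1$.*

1. *With $\theta_*=1/(d\theta)$,*
$$\mathbb E\sum_{v\in L_n}\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)\le\frac{(d\theta_*)^n}{d\theta^2}.$$
2. *There is $\gamma=\gamma(d,\theta)<1$ such that*
$$\mathbb E\sum_{v\in L_n}\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)^2\le\gamma^n.$$
*On the $d$-ary tree one may take $\gamma=d\zeta$, where $\zeta\in(0,1)$ solves*
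$$\zeta+\frac1\zeta=d+\frac1d+\frac{(d\theta^2-1)^2}{d\theta^2}. \tag{2.2}$$
3. *There are absolute constants $\varepsilon_0,A>0$ such that on the $d$-ary tree, if $\varepsilon=d\theta^2-1\le\varepsilon_0$ and $v\in L_n$, then*
$$\mathbb E\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)\ge(1-A\varepsilon)(1-A\varepsilon^2)^n\theta_*^n .$$

Note that $d\theta_*^2=1/(d\theta^2)$, so $\theta_*$ is the reflection of $\theta$ through the threshold. Part 2 says that the spin-glass susceptibility given the tail is finite.

Let $X_k=\mathbb E[\sigma_\rho\mid\sigma_{L_k}]$. Let $Y_k$ be the corresponding posterior mean when the labels on $L_k$ are independently flipped with probability $\delta<1/2$.

**Corollary 2.8 (Rate of robust reconstruction).** *On the $d$-ary tree with $\theta<1$ and $d\theta^2>1$, for every fixed $\delta<1/2$ and with $\zeta$ as in (2.2),*
$$\limsup_{k\to\infty}\big(\mathbb E(X_k-Y_k)^2\big)^{1/k}\le d\zeta<1 .$$

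This is not claimed to be the true rate. When $d\theta^2$ is large and $\theta$ is small, the estimates in [13] are better.

### 2.4. General trees

Project $\sigma_u$ onto the span of the labels in $T_u\cap L_k$. As $k\to\infty$, these weighted majorities converge in $L^2$ to a limit $M_u$ (see Section 6.3).

**Theorem 2.9 (The tail is generated by weighted majorities).** *Let $T$ be any infinite, locally finite tree whose edge parameters satisfy $0<\theta_e\le\theta<1$.*

1. *Up to null sets, $\mathcal T=\sigma(M_u:u\in T)$.*
2. *For every fixed $\delta<1/2$, we have $\mathbb E(X_k-Y_k)^2\to0$. In particular, the accuracies $(1+\mathbb E|X_k|)/2$ and $(1+\mathbb E|Y_k|)/2$ have the same limit.*

There is no assumption on degrees or growth, and critical trees are included. Some bound on the edge parameters is needed in part 2, as a ray with $\prod_e\theta_e>0$ shows.

### 2.5. Proof outline

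Along a path, the posterior covariance is a product of random factors driven by the BP message $\pi$. The linear covariance is a product of deterministic factors driven by a number $p$, which plays the role of $\pi^2$. We compare the two using the test functions $1/(1-b\pi^2)$. The linear recursion maps this family to itself, up to constants. One step of BP maps each member to something smaller than its image under the linear recursion (Lemma 4.1), so the comparison can be iterated without loss.

## 3. The two recursions along a path

### 3.1. Combining two sources

For $s,t\in[0,1]$ with $st<1$, define
$$s\oplus t=\frac{s+t-2st}{1-st},\qquad\text{so that}\qquad 1-s\oplus t=\frac{(1-s)(1-t)}{1-st}. \tag{3.1}$$
We call $s/(1-s)$ the *conductance* of $s$. The operation $\oplus$ adds conductances.

Suppose that an observation of a uniform sign $\sigma$ has magnetization with law $\nu$. By Bayes' rule, its law given $\sigma$ is $(1+\sigma x)\nu(dx)$. Two conditionally independent observations therefore have magnetizations with joint law $(1+xy)\nu(dx)\nu'(dy)$, and their combined magnetization is
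$$W=\frac{x+y}{1+xy}.$$
If $\nu$ and $\nu'$ are symmetric, then so is the law of $W$, and averaging over signs gives
$$\mathbb EW^2=\iint (x^2\oplus y^2)\,\nu(dx)\nu'(dy). \tag{3.2}$$
Passing through an edge multiplies a magnetization by $\theta_e$. Hence all magnetizations below have symmetric laws.

Here is the standard linear counterpart.

**Lemma 3.1.** *Let $H_1,H_2$ be finite-dimensional spaces of centered variables that are independent given a uniform sign $\sigma$. Let $\xi_i$ be the projection of $\sigma$ onto $H_i$, put $s_i=\mathbb E\xi_i^2$, and assume $s_1s_2<1$. The projection of $\sigma$ onto $H_1+H_2$ is*
$$\xi=\frac{(1-s_2)\xi_1+(1-s_1)\xi_2}{1-s_1s_2},$$
*and $\mathbb E\xi^2=s_1\oplus s_2$. If $U$ is centered and is independent of $H_2$ given $\sigma$, then*
$$\mathbb E[(\sigma-\xi)U]=\frac{1-s_2}{1-s_1s_2}\,\mathbb E[(\sigma-\xi_1)U]. \tag{3.3}$$

*Proof.* Define $\xi$ by the displayed formula. A centered $U$ satisfies $\mathbb E[U\mid\sigma]=\sigma\,\mathbb E[\sigma U]$, so $\mathbb E[\xi_2U]=s_2\mathbb E[\sigma U]$. This gives (3.3). Taking $U\in H_1$ shows that $\sigma-\xi$ is orthogonal to $H_1$, and by symmetry to $H_2$. Finally, $\mathbb E\xi^2=\mathbb E\sigma\xi=s_1\oplus s_2$. ∎

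### 3.2. The linear covariance

Fix the path $v=j_0,j_1,\dots,j_n=u$. Let $a_r$ be the parameter of the edge $\{j_{r-1},j_r\}$, and put $a_{n+1}=0$. Deleting the edges of the path leaves components numbered $0,\dots,n$, with $j_r$ in component $r$.

Let $z_r$ be the magnetization of $\sigma_{j_r}$ given the observations in component $r$, and let $\nu_r$ be its law. Let $s_r$ be the second moment of the best linear estimator from the same observations. Then
$$\int z^2\,\nu_r(dz)\ge s_r. \tag{3.4}$$
For $p\in[0,1)$, define
$$\Psi_a(p;s)=\prod_{r=0}^n\frac{1-s_r}{1-p_rs_r},\qquad p_0=p,\quad p_{r+1}=a_{r+1}^2(p_r\oplus s_r). \tag{3.5}$$

**Lemma 3.2.** *We have $K_q(u,v)=(a_1\cdots a_n)^q\,\Psi_{a^q}(0;s)$. The function $\Psi_a(p;s)$ is nondecreasing in $p$ and nonincreasing in each $s_r$.*

*Proof.* The $s_r$ do not depend on the path parameters, so we may take $q=1$. Let $\xi_r$ be the projection of $\sigma_{j_r}$ onto the span of the $x_w$ in components $0,\dots,r$. Then $\mathbb E[(\sigma_{j_0}-\xi_0)\sigma_v]=1-s_0$.

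The variable $\sigma_{j_r}-a_r\sigma_{j_{r-1}}$ is orthogonal to everything in the earlier components. Hence the projection of $\sigma_{j_r}$ from those components is $a_r\xi_{r-1}$. By Lemma 3.1 and induction, $\mathbb E\xi_r^2=p_r\oplus s_r$ and
$$\mathbb E[(\sigma_{j_r}-\xi_r)\sigma_v]=a_r\frac{1-s_r}{1-p_rs_r}\,\mathbb E[(\sigma_{j_{r-1}}-\xi_{r-1})\sigma_v].$$
For $r=n$, the left side is $K(u,v)$.

Each $p_r$ is nondecreasing in $p$ and in $s$, which gives monotonicity in $p$. For monotonicity in $s$, use (3.1) to write
$$\Psi_a(p;s)=\frac1{1-p}\prod_{r=0}^n\frac{1-p_r\oplus s_r}{1-a_{r+1}^2(p_r\oplus s_r)}. \tag{3.6}$$
Each factor is a nonincreasing function of $p_r\oplus s_r$. ∎

**Lemma 3.3.** *If $a_1=\dots=a_n=a\in(0,1)$ and $s_1,\dots,s_n$ have conductance at least $S$, then $a^n\Psi_a(0;s)\le\zeta(a,S)^n$.*

*Proof.* By monotonicity we may take $s_0=0$ and $s_r=\bar s:=S/(1+S)$ for $r\ge1$. Let $w\in[0,1)$ be a fixed point of $w\mapsto(a^2w)\oplus\bar s$. Then $p_r\le a^2w$ for all $r$. So $a^n\Psi_a(0;s)\le\zeta^n$, where
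$$\zeta=\frac{a(1-\bar s)}{1-a^2w\bar s}=\frac{a(1-w)}{1-a^2w}.$$
The conductance $C$ of $w$ satisfies $a/\zeta=1+(1-a^2)C$ and $C=a\zeta C+S$. Eliminating $C$ gives (2.1). ∎

### 3.3. The posterior covariance

Run BP along the path:
$$\pi_0=0,\qquad W_r=\frac{\pi_r+z_r}{1+\pi_rz_r},\qquad\pi_{r+1}=a_{r+1}W_r .$$
Given $z_0,\dots,z_{r-1}$, the variable $z_r$ has law $(1+\pi_rz)\nu_r(dz)$. Set
$$\phi_r=\frac{1-z_r^2}{(1+\pi_rz_r)^2},\qquad g_r=\frac{1-W_r^2}{1-a_{r+1}^2W_r^2}.$$
The first product below is a form of the formula in [2].

**Lemma 3.4.** *We have $\operatorname{Cov}(\sigma_u,\sigma_v\mid\tau)=a_1\cdots a_nR$, where $R=\prod_{r=0}^n\phi_r=\prod_{r=0}^ng_r$.*

*Proof.* The covariance of two signs is four times the determinant of their joint probability table. Follow the table of $(\sigma_v,\sigma_{j_r})$ as the components are revealed in order. Initially the covariance is $1$. Revealing component $r$ multiplies the two columns by $(1\pm z_r)/(1+\pi_rz_r)$, and hence multiplies the determinant by $\phi_r$. Crossing the next edge multiplies it by $a_{r+1}$.

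The second product follows from $\phi_r=(1-W_r^2)/(1-\pi_r^2)$ and $\pi_0=\pi_{n+1}=0$. ∎

## 4. Gaussian domination

### 4.1. One step

Consider the symmetric polynomial
$$N(p,s,b)=1-ps-pb-sb+2psb=(1-ps)\big(1-b(p\oplus s)\big). \tag{4.1}$$
By symmetry, the factorization holds with the arguments in any order.

**Lemma 4.1.** *Let $|\pi|<1$ and $0\le b<1$. Let $\nu$ be a symmetric law on $[-1,1]$ with $\int z^2d\nu\ge s\ge0$, and write $W=(\pi+z)/(1+\pi z)$. Then*
$$\int\frac{1-z^2}{(1+\pi z)(1-bW^2)}\,\nu(dz)\le\frac{1-s}{N(\pi^2,s,b)}.$$

*Proof.* Fix $z$ and put $p=\pi^2$, $t=z^2$ and $N=N(p,t,b)>0$. Let
$$D_\pm=(1\pm\pi z)^2-b(\pi\pm z)^2=Q\pm2(1-b)\pi z,\qquad Q=1+pt-b(p+t).$$
Both $D_+$ and $D_-$ are positive, and $N=Q-2(1-b)pt$. The average of the integrand over $\pm z$ is
$$\frac{1-t}2\Big(\frac{1+\pi z}{D_+}+\frac{1-\pi z}{D_-}\Big)=\frac{(1-t)N}{D_+D_-}.$$
Now
$$D_+D_--N^2=4(1-b)pt\,\big[Q-(1-b)(1+pt)\big]=4\,b(1-b)\,p(1-p)\,t(1-t)\ge0. \tag{4.2}$$
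So the average is at most
$$\frac{1-t}{N}=\frac1{1-pb}\cdot\frac{1-t}{1-t(p\oplus b)}.$$
This function of $t\in[0,1]$ is concave and decreasing, and Jensen's inequality finishes the proof. ∎

Higher moments need one more inequality.

**Lemma 4.2.** *For $0\le a<1$, $q\ge1$ and $B,y\in[0,1]$,*
$$\Big(\frac{1-y}{1-a^2y}\Big)^{q-1}\frac1{1-Ba^2y}\le\frac1{1-Ba^{2q}y}.$$

*Proof.* The cases $q=1$, $a=0$ and $y=1$ are immediate. Otherwise $f(t)=\log(1-Ba^{2t}y)$ is concave on $[0,\infty)$, so
$$f(q)-f(1)\le(q-1)\big(f(1)-f(0)\big)\le(q-1)\log\frac{1-a^2y}{1-y}.$$
The last step holds because $f(1)-f(0)$ increases with $B$. ∎

### 4.2. The induction

*Proof of Theorem 2.4.* Nonnegativity follows from Lemma 3.4, which also gives $R^q=\prod_r\phi_rg_r^{q-1}$. Define $p_r$ by (3.5), with $p_0=0$ and with $a^q$ in place of $a$. Put
$$G_r=\prod_{i<r}\phi_ig_i^{q-1},\qquad P_r=\prod_{i<r}\frac{1-s_i}{1-p_is_i}.$$
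We claim that
$$\mathbb E\,\frac{G_r}{1-B\pi_r^2}\le\frac{P_r}{1-Bp_r}\qquad\text{for all }B\in[0,1]. \tag{4.3}$$
This is trivial for $r=0$. Assume it for $r$, fix $B$, and let $b=Ba_{r+1}^{2q}<1$. Apply Lemma 4.2, and then apply Lemma 4.1 conditionally on $z_0,\dots,z_{r-1}$, using (3.4). This gives
$$\mathbb E\,\frac{G_{r+1}}{1-B\pi_{r+1}^2}\le\mathbb E\,\frac{G_r\phi_r}{1-bW_r^2}\le\frac{1-s_r}{1-s_rb}\;\mathbb E\,\frac{G_r}{1-(s_r\oplus b)\pi_r^2}.$$
By (4.3) with $s_r\oplus b$ in place of $B$, the right side is at most
$$\frac{(1-s_r)P_r}{N(p_r,s_r,b)}=\frac{P_{r+1}}{1-b(p_r\oplus s_r)}=\frac{P_{r+1}}{1-Bp_{r+1}}.$$
This proves the claim. Taking $r=n+1$ yields $\mathbb ER^q\le\Psi_{a^q}(0;s)$, and Lemma 3.2 completes the proof. ∎

*Proof of Corollary 2.5.* Put $s=x_v^2=(1-2\delta_v)^2$. Since $\sigma_v/(1+x_v\sigma_v)=(\sigma_v-x_v)/(1-s)$, we have
$$\frac{\partial X}{\partial x_v}=\frac{\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\tau)}{1-s}.$$
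The variable $x_v-s\sigma_v$ has variance $s(1-s)$ and is orthogonal to all labels and to all other inputs. Therefore
$$0=\mathbb E[(\sigma_\rho-\hat\sigma_\rho)x_v]=sK(\rho,v)-s(1-s)w_v.$$
So $w_v=K(\rho,v)/(1-s)$, and Theorem 2.4 applies. ∎

*Proof of Corollary 2.6.* We have $\operatorname{Cov}(\sigma_0,\sigma_n\mid\tau)=\frac12\operatorname{Var}(\sigma_0\mid\tau)(F^+-F^-)$ and $\operatorname{Var}(\sigma_0\mid\tau)\ge1-\theta^2$. Apply Theorem 2.4 and Lemma 3.3. ∎

**Remark 4.3.** For a single edge whose endpoints are observed with magnetization laws $\nu$ and $\nu'$,
$$\mathbb E\operatorname{Cov}(\sigma_u,\sigma_v\mid\tau)=\theta\iint\frac{(1-x^2)(1-y^2)}{1+\theta xy}\,\nu(dx)\nu'(dy).$$
With bit-flip noise this equals $K(u,v)$, so the constant $1$ cannot be improved for $q=1$.

Symmetry cannot be dropped. Let $\nu$ have second moment $s$ and third moment $\mu_3\ne0$, and let $\nu'$ be its reflection. The expression above is then $\theta(1-s)^2+\theta^2\mu_3^2+O(\theta^3)$, while $K(u,v)=\theta(1-s)^2+O(\theta^3)$.

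## 5. Correlation decay on regular and Poisson trees

### 5.1. Identities on rooted trees

From now on, only leaves are observed. For a vertex $u$, let $m_u$ and $\ell_u$ be the second moments of the optimal and the best linear estimators of $\sigma_u$ from the observations in $T_u$. Thus $\ell_u\le m_u$, with equality at leaves. Put $t_u=\theta_u^2\ell_u$. For a non-leaf $u$, Lemma 3.1 gives
$$C_u:=\frac{\ell_u}{1-\ell_u}=\sum_{i\text{ child of }u}\frac{t_i}{1-t_i}. \tag{5.1}$$

This is the network recursion of [7]. For positive edge parameters, $1/C_\rho$ is the effective resistance from $\rho$ to ground when the edge above $v$ has resistance $(1-\theta_v^2)\Theta_v^{-2}$ and each leaf $v$ is grounded through resistance $(\ell_v^{-1}-1)\Theta_v^{-2}$.

For a strict ancestor $j<u$, let $j^+$ be its child in the direction of $u$. Define
$$V_u=\prod_{j<u}\frac{1-\ell_j}{1-t_{j^+}}.$$
For $u\ne\rho$, consider the path from the parent of $u$ to $\rho$, with $T_u$ removed from the tree. By (3.6) and Lemma 3.2,
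$$V_u=\Psi_a(t_u;s)\ge\Psi_a(0;s). \tag{5.2}$$

A *cutset* is a set of vertices that meets each path from the root to a leaf exactly once. Let primes refer to a second family of observations on the same tree. For every cutset $\Pi$,
$$\ell_\rho=\sum_{u\in\Pi}\Theta_u^2V_u\ell_u,\qquad\ell_\rho-\ell'_\rho=\sum_{u\in\Pi}\Theta_u^2V_uV'_u(\ell_u-\ell'_u). \tag{5.3}$$
To see this, insert (5.1) into $\ell_j=(1-\ell_j)C_j$ and $\ell_j-\ell_j'=(1-\ell_j)(1-\ell_j')(C_j-C_j')$, and iterate.

On an infinite tree, truncate at level $k$, observe $L_k$ exactly, and leave all other vertices unobserved. The resulting numbers $\ell_{u,k}$ decrease in $k$, and their limits still satisfy (5.1). By the Markov property and backward martingale convergence,
$$\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\sigma_{L_k})\to\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)\quad\text{a.s.}$$
So Theorem 2.4 holds conditionally on $\mathcal T$, with the limiting values of $s_r$.

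### 5.2. Regular trees

*Proof of Theorem 2.7 for the $d$-ary tree.* The recursion (5.1) is $C\mapsto d\theta^2C/(1+(1-\theta^2)C)$. From any positive starting point it converges to
$$C=\frac{d\theta^2-1}{1-\theta^2}.$$
Put $\ell=C/(1+C)$. Along the path from $v\in L_n$ to $\rho$, we have $p_r\oplus s_r=\ell$ for all $r$. Since $(1-\ell)/(1-\theta^2\ell)=1/(d\theta^2)$, formula (3.6) gives
$$\Psi_\theta(0;s)=(1-\ell)(d\theta^2)^{-n}\le(d\theta^2)^{-n-1}.$$
Part 1 follows from the case $q=1$.

For $r\ge1$, the conductance of $s_r$ is $S=(d-1)C/d$. The case $q=2$ and Lemma 3.3 give
$$\mathbb E\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)^2\le\zeta(\theta^2,S)^n.$$
For these values, (2.1) reads
$$\theta^2(\zeta+\zeta^{-1})=1+\theta^4+(1+\theta^2)(d-1)\Big(\theta^2-\frac1d\Big)=\theta^2\Big(d+\frac1d\Big)+\frac{(d\theta^2-1)^2}{d}.$$
This is (2.2), and it forces $\zeta<1/d$. Part 2 follows. Part 3 is a moment computation, given in the Appendix. ∎

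### 5.3. Poisson trees

*Proof of Theorem 2.7 for the Poisson tree.* We use the many-to-one formula. The expectation of a sum over $v\in L_n$ is $d^n$ times the expectation of the summand on a path of length $n$, with an independent Poisson tree rooted at each of its $n+1$ vertices. Thus $s_0,\dots,s_n$ are independent copies of $\ell=\lim_k\ell_{\rho,k}$. We have $\ell<1$. Also $\mathbb E\ell>0$, since the network has positive conductance on survival when $d\theta^2>1$ [7, 12].

Apply the first identity in (5.3) at level $n+1$, noting that branches which die earlier contribute zero. With $\ell$ independent of $s$, (5.2) gives
$$\mathbb E\ell=(d\theta^2)^{n+1}\,\mathbb E\big[\ell\,\Psi_\theta(\theta^2\ell;s)\big]\ge(d\theta^2)^{n+1}\,\mathbb E\ell\cdot\mathbb E\Psi_\theta(0;s).$$
Hence $\mathbb E\Psi_\theta(0;s)\le(d\theta^2)^{-n-1}$, which proves part 1.

Let $p_r$ and $\tilde p_r$ be the sequences (3.5), started from $0$, for the parameters $\theta$ and $\theta^2$. By induction, $\tilde p_r\le\theta^2p_r$. Also $p_r\ge\theta^2s_{r-1}$, so
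$$\frac{1-p_rs_r}{1-\tilde p_rs_r}\le1-(1-\theta^2)p_rs_r\le1-\theta^2(1-\theta^2)s_{r-1}s_r .$$
Therefore
$$\Psi_{\theta^2}(0;s)\le\Psi_\theta(0;s)\prod_{r\text{ odd}}\big(1-\theta^2(1-\theta^2)s_{r-1}s_r\big).$$

Tilt the law of each $s_r$ by $1-s_r$. The variables remain independent, and they now have mean $\mu=\mathbb E[\ell(1-\ell)]/\mathbb E[1-\ell]>0$. The function $\Psi_\theta(0;s)/\prod_r(1-s_r)$ is nondecreasing in $s$, and the product over odd $r$ is nonincreasing. By Harris' inequality,
$$\mathbb E\Psi_{\theta^2}(0;s)\le\big(1-\theta^2(1-\theta^2)\mu^2\big)^{\lceil n/2\rceil}\,\mathbb E\Psi_\theta(0;s).$$
Part 2 follows from Theorem 2.4 with $q=2$, taking $\gamma=(1-\theta^2(1-\theta^2)\mu^2)^{1/2}$. ∎

### 5.4. Noise at the leaves

Suppose that $\tau$ and $\tau'$ are symmetric leaf observations and that each $\tau'_v$ is a function of $\tau_v$. We call them *fine* and *coarse*. Added noise is a special case, since the noisy copy may be included in the fine observation. The mean squared difference between the two posterior means at $u$ is $m_u-m'_u$. Also $\ell'_u\le\ell_u$ for all $u$, by (5.1).

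**Lemma 5.1.** *Suppose that $\theta_e\le\theta<1$ for all $e$. Let $u$ have parent $j$, and let $O$ be any symmetric observations outside $T_u$. Replacing coarse by fine observations inside $T_u$ increases $m_\rho$ by at most*
$$(1-\theta)^{-3}\,\theta_u^2(m_u-m'_u)\,\mathbb E\big[\operatorname{Cov}(\sigma_\rho,\sigma_j\mid O)^2\big].$$

*Proof.* Put $\pi=\mathbb E[\sigma_j\mid O]$ and $\kappa=\operatorname{Cov}(\sigma_\rho,\sigma_j\mid O)$. Let $y$ be the magnetization of $\sigma_j$ given the observations in $T_u$, and let $\nu$ be its law. Then $|y|\le\theta$. By Bayes' rule, the posterior mean of $\sigma_\rho$ is
$$\mathbb E[\sigma_\rho\mid O]+\frac{\kappa y}{1+\pi y}.$$
Given $O$, the law of $y$ is $(1+\pi y)\nu(dy)$. Hence
$$m_\rho=\mathbb E\big[\mathbb E[\sigma_\rho\mid O]^2\big]+\mathbb E\Big[\kappa^2\int\frac{y^2}{1+\pi y}\,\nu(dy)\Big].$$
The integrand has second derivative $2(1+\pi y)^{-3}\le2(1-\theta)^{-3}$. The coarse $y$ is a conditional expectation of the fine one, and their mean squared difference is $\theta_u^2(m_u-m_u')$. Taylor's theorem, applied for each fixed $\pi$, gives the claim. ∎

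*Proof of Corollary 2.8.* Remove the noise from the $d^k$ leaves one at a time. At every stage, all conductances are at least those of the fully noisy tree, and the latter converge to $C$ as the height grows.

Fix $0<S'<S=(d-1)C/d$. There is then a $J$, independent of $k$, such that $s_r$ has conductance at least $S'$ for all $r>J$, on every path from the parent of a leaf to $\rho$. Lower $s_0,\dots,s_J$ to zero. Lemma 5.1, Theorem 2.4 and Lemma 3.3 give
$$\mathbb E(X_k-Y_k)^2\le(1-\theta)^{-3}d^k\,\zeta(\theta^2,S')^{k-1-J}.$$
Take $k$th roots, let $k\to\infty$, and then let $S'\uparrow S$. ∎

## 6. From regular trees to general trees

In this section $0<\theta_e\le\theta<1$. The letters $A$ and $c$ denote positive constants that depend only on $\theta$ and need not be the same at each appearance.

### 6.1. A strict form of the inequality

We first compare $m_u$ with $\ell_u$. A comparison up to constants is implicit in [7, 14], and the proof below follows Lyons' bound for percolation [11].

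**Lemma 6.1.** *For every $u$, we have $m_u\le2\ell_u$.*

*Proof.* Use induction from the leaves. If $C_u\ge1$, there is nothing to prove. Otherwise the numbers $\kappa_i=t_i/(1-t_i)$ sum to $C_u<1$. By (3.1) and (3.2),
$$1-m_u\ge\prod_i(1-\theta_i^2m_i)\ge\prod_i(1-2t_i)=\prod_i\frac{1-\kappa_i}{1+\kappa_i}\ge\frac{1-C_u}{1+C_u}=1-2\ell_u .$$
The last inequality holds because $\operatorname{artanh}$ is superadditive. ∎

The gain in Theorem 2.4 from taking $q=2$ is quadratic in the $s_r$, which is too small on critical trees. The next lemma gives a linear gain. It is proved in the Appendix.

**Lemma 6.2.** *There is $\alpha=\alpha(\theta)\in(0,1]$ such that, for a path of non-leaf vertices ending at $\rho$ and any $b\in[0,\theta^2]$,*
$$\mathbb E\Big[\frac{\phi_rg_r}{1-bW_r^2}\;\Big|\;z_0,\dots,z_{r-1}\Big]\le\frac{(1-s_r)^{1+\alpha}}{N(\pi_r^2,s_r,b)}.$$

Repeat the induction (4.3) with $G_r=\prod_{i<r}\phi_ig_i$, with $b=Ba_{r+1}^2$, and with $p_r$ computed from $a$. Use Lemma 6.2 in place of Lemmas 4.1 and 4.2. Each step gains a factor $(1-s_r)^\alpha$. Since $\prod_r(1-s_r)\le\Psi_a(0;s)$, we obtain
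$$\mathbb ER^2\le\Psi_a(0;s)^{1+\alpha}. \tag{6.1}$$

### 6.2. The linear loss controls the optimal loss

**Proposition 6.3.** *On every finite tree with $0<\theta_e\le\theta<1$, fine and coarse leaf observations satisfy*
$$m_\rho-m'_\rho\le A(\ell_\rho-\ell'_\rho)^{\alpha/2}.$$

*Proof.* Follow each path from the root until the first vertex $u$ that is a leaf or has $C_u>(1+\alpha/2)C'_u$. These vertices form a cutset $\Pi$. We claim that
$$m_u-m'_u\le\frac{12}{\alpha}(\ell_u-\ell'_u)\qquad\text{for }u\in\Pi. \tag{6.2}$$
This is clear at leaves. At the other vertices of $\Pi$, Lemma 6.1 gives
$$m_u-m'_u\le\min\{2\ell_u,1-\ell'_u\}\le4\ell_u(1-\ell'_u),$$
while
$$\ell_u-\ell'_u=\ell_u(1-\ell'_u)\Big(1-\frac{C'_u}{C_u}\Big)\ge\frac\alpha3\,\ell_u(1-\ell'_u).$$
This proves (6.2). It also proves the proposition if $\Pi=\{\rho\}$, so assume otherwise.

Switch the subtrees $T_u$, $u\in\Pi$, from coarse to fine one at a time. At each switch, the $s_r$ on the path from the parent of $u$ to $\rho$ are at least their coarse values. Hence $\Psi_a(0;s)\le V'_u$ by Lemma 3.2 and (5.2). Lemma 5.1, (6.1) and (6.2) now give
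$$m_\rho-m'_\rho\le A\sum_{u\in\Pi}\Theta_u^2(V'_u)^{1+\alpha}(\ell_u-\ell'_u). \tag{6.3}$$

With the convention $\theta_\rho=0$, we can rewrite $V_u$ as
$$V_u=\frac1{1-t_u}\prod_{j<u}\frac1{1+(1-\theta_j^2)C_j}.$$
Every strict ancestor $j$ of $u\in\Pi$ has $C_j\le(1+\alpha/2)C'_j$. By Bernoulli's inequality,
$$1+(1-\theta_j^2)C_j\le\big(1+(1-\theta_j^2)C'_j\big)^{1+\alpha/2}.$$
Therefore $(V'_u)^{1+\alpha/2}\le(1-\theta^2)^{-2}V_u$.

Put $\omega_u=\Theta_u^2V_u(\ell_u-\ell'_u)$. By (5.3), we have $\sum_u\omega_u\le1$ and $\sum_u\omega_uV'_u=\ell_\rho-\ell'_\rho$. So (6.3) and Hölder's inequality yield
$$m_\rho-m'_\rho\le A\sum_{u\in\Pi}\omega_u(V'_u)^{\alpha/2}\le A(\ell_\rho-\ell'_\rho)^{\alpha/2}.\qquad∎$$

### 6.3. Completing the proof

*Proof of Theorem 2.9, part 1.* Suppose that $w$ is a descendant of $v\in L_k$. Then $\sigma_w-(\Theta_w/\Theta_v)\sigma_v$ is orthogonal to all labels on the first $k$ levels. So projecting $\sigma_u$ onto the labels of $T_u\cap L_k$ is the same as projecting onto the closed span of all labels of $T_u$ at levels $k$ and beyond. These subspaces decrease, so the limit $M_u$ exists and is $\mathcal T$-measurable. It is an odd function of the labels in $T_u$, and $\mathbb E(\sigma_u-M_u)^2=1-\ell_{u,\infty}$.

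Truncate the tree at level $k$. At $u\in L_k$, take the fine observation $(\sigma_u,M_u)$ and the coarse observation $M_u$. Both families are symmetric, and the coarse strength at $u$ is at least $\ell_{u,\infty}$. By (5.1), $\ell'_\rho\ge\ell_{\rho,\infty}$. Proposition 6.3 gives
$$\mathbb E\big(X_k-\mathbb E[\sigma_\rho\mid M_u:u\in L_k]\big)^2\le A(\ell_{\rho,k}-\ell_{\rho,\infty})^{\alpha/2}\to0 .$$
Let $\mathcal M$ be the completion of $\sigma(M_u:u\in T)$. We have shown that $\lim_kX_k$ is $\mathcal M$-measurable. Applying this to each subtree, so is
$$X_{u,\infty}=\lim_{n\to\infty}\mathbb E[\sigma_u\mid\sigma_{T_u\cap L_n}].$$

Now condition on $\sigma_{L_n}$ and let $n\to\infty$. By Bayes' rule, the law of the first $k$ levels given $\mathcal T$ is their prior law reweighted by $\prod_{u\in L_k}(1+\sigma_uX_{u,\infty})$. Thus $\mathbb E[f\mid\mathcal T]$ is $\mathcal M$-measurable whenever $f$ depends on finitely many labels. By density this holds for every $f\in L^2$, and in particular for the indicator of a tail event. ∎

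*Proof of Theorem 2.9, part 2.* By Proposition 6.3, it suffices to show that $\ell_{\rho,k}-\ell'_{\rho,k}\to0$, where the prime refers to noisy labels on $L_k$. This is immediate if $\ell_{\rho,\infty}=0$.

Otherwise, the effective resistances $\mathcal R_k=1/C_{\rho,k}$ increase to a finite limit $\mathcal R$, and there is a unit flow $I$ from $\rho$ to infinity with energy $\mathcal R$ [12]. Let $I(v)$ be the flow into $v$. Restricting $I$ to the first $k$ levels and using Thomson's principle,
$$\mathcal R_k\le\mathcal R'_k\le\mathcal R+\frac{4\delta(1-\delta)}{(1-2\delta)^2}\sum_{v\in L_k}\frac{I(v)^2}{\Theta_v^2}.$$
The last sum is at most $(1-\theta^2)^{-1}$ times the energy of $I$ on the edges above $L_k$. This tends to zero because the total energy is finite. Hence $\mathcal R'_k\to\mathcal R$, as required. ∎

## Appendix: Two moment estimates

*Proof of Lemma 6.2.* We drop the index $r$ from $\pi_r,s_r,\nu_r,W_r$ and $g_r$. Thus $|\pi|\le\theta$ and $0\le g\le1-(1-\theta^2)W^2$. We must compare
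$$J=\int\frac{(1-z^2)\,g}{(1+\pi z)(1-bW^2)}\,\nu(dz)\qquad\text{with}\qquad J_0=\frac{1-s}{N(\pi^2,s,b)}.$$
Let $S=s/(1-s)$. By (4.1), we have $(1+S)^{-1}\le J_0\le(1-\theta^2)^{-2}$.

The magnetization $z$ combines the messages $y_i$ from the children of $j_r$ that are off the path, and $|y_i|\le\theta$. By (5.1) and Lemma 6.1,
$$(1-\theta^2)S\le\sum_i\mathbb Ey_i^2\le2S.$$
Put $H=\sum_i\operatorname{artanh}y_i$, so that $z=\tanh H$. The joint law of the $y_i$ has density $\cosh H\prod_i\sqrt{1-y_i^2}$ with respect to the product of its marginals. Under $\tilde{\mathbb E}$, let the $y_i$ be independent, each with its law tilted by $\sqrt{1-y_i^2}$. Then for bounded $F$,
$$\int(1-z^2)F(z)\,\nu(dz)=\beta\,\tilde{\mathbb E}\,\frac{F(\tanh H)}{\cosh H},\qquad\beta=\prod_i\mathbb E\sqrt{1-y_i^2}. \tag{A.1}$$
The inequalities $1-y^2\le\sqrt{1-y^2}\le1-y^2/2$ give $e^{-AS}\le\beta\le e^{-cS}$.

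By (A.1), $J\le A\beta$. So there is $S_0=S_0(\theta)$ such that for $S\ge S_0$,
$$J\le(1+S)^{-2}\le(1-s)J_0.$$
This proves the lemma in that range, for any $\alpha\le1$.

Now let $S\le S_0$. Under $\tilde{\mathbb E}$, the variable $H$ is a sum of independent symmetric terms bounded by $\operatorname{artanh}\theta$, and $cS\le\tilde{\mathbb E}H^2\le AS$. Hence $\tilde{\mathbb E}H^4\le A_1\tilde{\mathbb E}H^2$ for some $A_1=A_1(\theta)$. It follows that
$$\tilde{\mathbb E}[H^2;\,H^2\le2A_1]\ge\tfrac12\tilde{\mathbb E}H^2 .$$
Thus (A.1) gives $\int z^2(1-z^2)\,d\nu\ge cS$.

When $\pi z\ge0$, we have $|W|\ge|z|$. Using Lemma 4.1, the bound on $g$ and the symmetry of $\nu$,
$$J\le J_0-\frac{1-\theta^2}{2}\int(1-z^2)W^2\,d\nu\le J_0-\frac{1-\theta^2}{4}\int z^2(1-z^2)\,d\nu\le J_0(1-\alpha S)$$
for a small enough $\alpha=\alpha(\theta)>0$. Finally, $1-\alpha S\le(1+S)^{-\alpha}=(1-s)^\alpha$. ∎

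*Proof of Theorem 2.7, part 3.* The near-critical behavior of the magnetization was studied in [15]. We derive the estimate we need, with constants that are uniform in $d\ge2$.

Let $m_j$ and $f_j$ be the second and fourth moments of the limiting magnetization formed from $j$ children. Put $m=m_d$, $f=f_d$ and $t=\theta^2m$. By symmetry,
$$\mathbb E[\phi_r\mid z_0,\dots,z_{r-1}]=\int\frac{1-z^2}{1-\pi_r^2z^2}\,d\nu_r\ge1-\int z^2\,d\nu_r .$$
Lemma 3.4 therefore gives
$$\mathbb E\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal T)\ge(1-m)\,\theta^n(1-m_{d-1})^n. \tag{A.2}$$
Since $\ell=\varepsilon/((d-1)\theta^2)$, Lemma 6.1 shows that $0<m\le4\varepsilon$. It remains to prove $m_{d-1}\le\varepsilon+O(\varepsilon^2)$.

For $x,y\in[0,1)$, the function
$$\lambda\mapsto\frac12\sum_\pm\frac{(x\pm y)^4}{(1\pm\lambda xy)^3}$$
is nonincreasing on $[0,1]$, because $(x+y)/(1+\lambda xy)\ge|x-y|/(1-\lambda xy)$. Comparing $\lambda=1$ with $\lambda=0$ gives $f_{j+1}\le f_j+\theta^4f+6m_jt$. Also $m_j\le jt$ by (3.2), so
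$$f_j\le j\theta^4f+3j^2t^2.$$
For small $\varepsilon$ we have $d\theta^4\le3/4$, and taking $j=d$ yields $f=O(m^2)$. Consequently $\theta^4f=O(\varepsilon t)$, and $f_j=O(\varepsilon jt)$ for $j\le d$.

Next, $0\le x^2\oplus y^2-(x^2+y^2-2x^2y^2)\le x^2y^2(x^2+y^2)$. By (3.2),
$$m_{j+1}=m_j+t-2m_jt+O(\varepsilon jt^2).$$
Summing once gives $m_j=jt(1-O(\varepsilon))$. Substituting this and summing again gives
$$m=dt-d(d-1)t^2(1+O(\varepsilon)).$$
Since $m=dt/(1+\varepsilon)$ and $t>0$, we conclude that $m_{d-1}\le(d-1)t=\varepsilon+O(\varepsilon^2)$. Part 3 follows from (A.2), because $\theta_*=\theta/(1+\varepsilon)$. ∎

## References

[1] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *Proc. COLT*, 2021.

[2] S. R. Allen and R. O'Donnell. Conditioning and covariance on caterpillars. arXiv:1407.4423.

[3] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35 (1997).

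[4] N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* 131 (2005).

[5] P. M. Bleher, J. Ruiz and V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79 (1995).

[6] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186 (2023).

[7] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10 (2000).

[8] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[9] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32 (2004).

[10] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37 (1966).

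[11] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20 (1992).

[12] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[13] E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26 (2016), 2211–2256.

[14] R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* 38 (2010).

[15] Q. Yu and Y. Polyanskiy. Broadcasting on trees near criticality: perturbation theory. *Proc. IEEE ISIT*, 2021.

[16] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
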